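\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}

\title{On the Price of Degeneracy for the\\ von Neumann and Frank-Wolfe Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the origin lies on the boundary of a polytope generated by points of norm at most one. Let $\beta$ be the depth of the origin within its face, and let $\gamma$ be the margin of the remaining points over that face. Pe\~na, Rodr\'iguez and Soheili showed that the von Neumann algorithm with away steps finds a point of norm at most $\epsilon$ with $O((\beta\gamma)^{-2}\ln(1/\epsilon))$ linear minimizations.

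We determine the dimension-free oracle complexity of this problem. For $\epsilon\le\beta\gamma$ it is of order $(\beta\gamma)^{-2}+\beta^{-2}\ln(1/\epsilon)$, up to logarithmic factors in the first term that do not depend on $\epsilon$. Thus no deterministic algorithm avoids the product of the two condition numbers, but the product needs to be paid only once. The upper bound comes from a von Neumann algorithm with \emph{tilted steps}. It extends to smooth strongly convex minimization, where it reaches the optimal face and converges at the rate of that face without strict complementarity. We also prove the conjecture of the above authors that their relative and restricted widths coincide.
\end{abstract}

\section{Introduction}

Let $A=[a_1\ \cdots\ a_n]\in\R^{m\times n}$ satisfy $\|a_i\|\le1$ for all $i$ and $0\in\conv(A)$. All norms are Euclidean. The matrix is available through an \emph{oracle} which, given $z\in\R^m$, returns a column $\cO(z)$ minimizing $\ip{a_i}{z}$, with ties broken arbitrarily. We consider the problem
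\begin{equation}\label{problem}
\text{find a convex combination $y$ of returned columns with }\|y\|\le\epsilon .
\end{equation}
The von Neumann algorithm repeatedly replaces $y$ with the shortest point of the segment $[y,\cO(y)]$. It solves \eqref{problem} with $O(\epsilon^{-2})$ calls~\cite{Dan}. If $\conv(A)$ contains the ball of radius $\beta$ about the origin, then $O(\beta^{-2}\ln(1/\epsilon))$ calls suffice~\cite{EF}. In the opposite situation, where $\conv(A)$ is at distance $\gamma>0$ from the origin, this algorithm and the perceptron find a separating hyperplane with $O(\gamma^{-2})$ calls~\cite{EF,Nov}.

The degenerate case, with the origin on the boundary, mixes these two situations. Let $(B,N)$ be the \emph{canonical partition} of $\{1,\dots,n\}$: the set $B$ indexes the columns on the smallest face of $\conv(A)$ that contains the origin. Put $L:=\operatorname{span}(A_B)$ and let $P$ be the orthogonal projection onto $L$. Cheung, Cucker and Pe\~na~\cite{CCP} attach two measures to the partition. The first, $|\rho_B(A)|$, is the radius of the largest ball of $L$ centered at the origin and contained in $\conv(A_B)$. The second, $\rho_N(A)$, is the distance between $L$ and $\conv(A_N)$.

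For $\beta,\gamma\in(0,1]$ let $\cA(\beta,\gamma)$ be the class of matrices as above, of any size, with $|\rho_B(A)|\ge\beta$ and $\rho_N(A)\ge\gamma$. Explicitly,
\begin{align}
&\min_{i\in B}\ip{a_i}{z}\le-\beta\|Pz\|\quad\text{for all }z\in\R^m,\label{condB}\\
&\text{some }z^*\in L^\perp\text{ with }\|z^*\|\le1\text{ satisfies }\ip{a_i}{z^*}\ge\gamma\text{ for all }i\in N.\label{condN}
\end{align}
These conditions also make sense when $L=\{0\}$ or $N=\emptyset$. Any partition with $B\neq\emptyset$ that satisfies them is the canonical one.

Pe\~na, Rodr\'iguez and Soheili~\cite{PRS} proved that away steps restore linear convergence in the degenerate case. Their rate is governed by a \emph{relative width} $w(A)$, and their Theorem 3 gives $w(A)\ge\beta\gamma/\sqrt2$. The resulting number of calls is
\begin{equation}\label{old}
O\left(\frac{1}{\beta^2\gamma^2}\ln\frac1\epsilon\right).
\end{equation}
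This is the product of the bounds for the two nondegenerate situations. Is the product inherent in the problem, or could a better algorithm achieve their sum?

We show that the truth is neither. Let $\cC(\beta,\gamma,\epsilon)$ be the least number of calls with which a deterministic algorithm can solve \eqref{problem} on all of $\cA(\beta,\gamma)$. The algorithm may query arbitrary vectors and use unlimited memory and computation. For $\beta,\gamma\le1/4$ and $\epsilon\le\beta\gamma$ we prove that, with absolute constants $c_1,c_2>0$,
\begin{equation}\label{new}
c_1\left(\frac{1}{\beta^2\gamma^2\ln^4(1/\gamma)}+\frac{1}{\beta^2}\ln\frac\beta\epsilon\right)
\le\cC(\beta,\gamma,\epsilon)\le
c_2\left(\frac{\ln(1/(\beta\gamma))}{\beta^2\gamma^2}+\frac{1}{\beta^2}\ln\frac\beta\epsilon\right).
\end{equation}
Theorem~\ref{thm.main} covers larger $\epsilon$ as well. For instance, if $\beta=\gamma=\rho$, degeneracy raises the cost of accuracy $\rho^2$ from about $\rho^{-2}$ to about $\rho^{-4}$ calls. Each further digit then costs $O(\rho^{-2})$ calls, as it does for an interior origin, instead of the $O(\rho^{-4})$ in \eqref{old}.

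The upper bound extends to the minimization of a smooth strongly convex function over $\conv(A)$. The known linear rates for that problem fall mainly into two groups. Those in \cite{BS,GH,LJ}, and their localized versions in \cite{PR,PRS,WPP}, multiply $\ln(1/\epsilon)$ by a factor that depends on the position of columns outside the optimal face. Those of Gu\'elat and Marcotte~\cite{GM} and Garber~\cite{G20} exploit the optimal face after an initial phase, but assume strict complementarity. That assumption always fails in the degenerate case of \eqref{problem}, where the gradient of $\|y\|^2$ vanishes at the solution. Decomposition-invariant methods~\cite{G26} do without it, but use an inequality description of the polytope. In our bound the coefficient of $\ln(1/\epsilon)$ does not involve $\gamma$, and the polytope is accessed only through the oracle. The width-based bounds can still be better on instances where the solution is very close to the boundary of its face.

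The classical lower bound for this oracle, due to Jaggi~\cite{Jag} and Lan~\cite{Lan}, uses a simplex. Such examples give only $\Omega(\beta^{-2}+\gamma^{-2})$ here; see also \cite{G20}. Lower bounds for strongly convex feasible sets appear in \cite{GL}. Like these, our hard instances have high dimension. This is necessary, since $\mathrm{poly}(m)\ln(1/\epsilon)$ calls suffice for cutting-plane methods~\cite{GLS}.

Section~\ref{sec.vn} presents the von Neumann algorithm with tilted steps, and Section~\ref{sec.fw} its Frank-Wolfe counterpart. Section~\ref{sec.lower} proves the lower bounds. Section~\ref{sec.width} settles Conjecture 1 of \cite{PRS}.

\section{Von Neumann Algorithm with Tilted Steps}\label{sec.vn}

In this section $A\in\cA(\beta,\gamma)$, and the numbers $\beta,\gamma$ are known. If we also knew $z^*$, we could add a large multiple of it to each query, and the oracle would return only columns of $A_B$. This is facial reduction~\cite{BW}. Our algorithm maintains a substitute $u$ for that vector, which we call the \emph{tilt}. It takes steps in batches and audits each batch. A successful audit proves that the batch used only columns of $A_B$. A failed audit gives a perceptron-like improvement of $u$, and the batch is discarded.

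Put
\[
T:=\left\lceil\beta^{-2}\ln\frac{2}{\beta\gamma}\right\rceil .
\]
The two subroutines below have parameters $\tau\in(0,\beta/16]$ and $c\in\R^m$, where
\begin{equation}\label{center}
\|c\|\le\delta:=\frac{\tau\gamma^2}{50T},\qquad\|a_i-c\|\le1\quad(i=1,\dots,n).
\end{equation}
The algorithm of this section uses $\tau=\beta/16$ and $c=0$. Other values are needed in Section~\ref{sec.fw}.

\bigskip
\noindent{\bf Clean}
\begin{enumerate}
\item $a:=\cO(u)$.
\item if $\ip{a-c}{u}\ge-\tau$ then return; otherwise put $u:=u+\tau(a-c)$ and go to 1.
\end{enumerate}

\noindent{\bf Audit} (input: a list of at most $T$ columns)
\begin{enumerate}
\item let $r$ be the sum of $a-c$ over the columns $a$ in the list.
\item while $\|r\|>\gamma/2$\\
\hspace*{2em}$d:=r/\|r\|$;\ \ $a:=\cO(u+d)$;\\
\hspace*{2em}if $\ip{a-c}{d}>-\beta/8$ then put $u:=u+d$ and return FAIL;\\
\hspace*{2em}$r:=r-\ip{a-c}{r}(a-c)$;\\
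end while
\item return PASS.
\end{enumerate}

\noindent{\bf Von Neumann Algorithm with Tilted Steps}
\begin{enumerate}
\item put $u:=0$; $p:=0$.
\item repeat\\
\hspace*{2em}Clean;\\
\hspace*{2em}for $k=pT,\dots,(p+1)T-1$\\
\hspace*{4em}if $k=0$ then $a^0:=\cO(u)$;\ $y_0:=a^0$;\\
\hspace*{4em}else if $y_{k-1}=0$ then HALT;\\
\hspace*{4em}else $a^k:=\cO(u+y_{k-1}/\|y_{k-1}\|)$;\ \ $y_k:=$ the shortest point of $[y_{k-1},a^k]$;\\
\hspace*{2em}end for\\
\hspace*{2em}if Audit$(a^{pT},\dots,a^{(p+1)T-1})$ passes then \emph{accept} this batch and put $p:=p+1$;\\
end repeat
\end{enumerate}

A batch that is not accepted is recomputed with the new tilt. Audit needs only the sum of its input. Hence the algorithm works with a constant number of vectors and $O(m)$ operations per call, apart from recording the convex coefficients if these are wanted.

\begin{theorem}\label{thm.vn}
Assume $A\in\cA(\beta,\gamma)$.
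\begin{description}
\item[(a)] Every accepted iterate lies in $\conv(A_B)$ and satisfies $\|y_k\|^2\le(1-\beta^2/2)^k$.
\item[(b)] For every $\epsilon\in(0,1)$ the algorithm solves \eqref{problem} within
\[
O\left(\frac{1}{\beta^2\gamma^2}\ln\frac{2}{\beta\gamma}+\frac1{\beta^2}\ln\frac1\epsilon\right)
\]
oracle calls.
\end{description}
\end{theorem}

The proof rests on the following properties of the subroutines.

\begin{lemma}\label{lem.audit}
Assume \eqref{center}. Suppose that $u$ starts at $0$ and is changed only by alternating calls to Clean and Audit, beginning with Clean. Suppose also that each column $a$ passed to Audit satisfies $\ip{a}{u}\le3$.
\begin{description}
\item[(a)] At all times $|\ip{c}{u}|\le\tau/5$. After each call to Clean, $\ip{a_i}{u}\ge-2\tau$ for all $i$, and $\|Pu\|\le2\tau/\beta\le1/8$.
\item[(b)] After each call to Clean, if $\|d\|=1$ and $a=\cO(u+d)$, then
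\begin{equation}\label{tilt}
\ip{a}{u}\le1,\qquad\ip{a}{d}\le4\tau-\beta\|Pd\|.
\end{equation}
\item[(c)] Audit makes $O(T)$ oracle calls. It passes only if all input columns belong to $A_B$.
\item[(d)] Over the entire run, Audit fails at most $25/\gamma^2$ times and Clean updates $u$ at most $50/(\tau\gamma)^2$ times.
\end{description}
\end{lemma}

\begin{proof}
Put $u^*:=5z^*/\gamma$ and $\Psi:=\|u-u^*\|^2$. Initially $\Psi\le25/\gamma^2$. We show by induction along the run that an update in Clean lowers $\Psi$ by at least $\tau^2/2$, and a failure of Audit lowers it by at least $1$. This gives (d). In the induction we may use $\|u-u^*\|\le5/\gamma$, and therefore $|\ip{c}{u}|\le10\delta/\gamma\le\tau/5$.

Every column satisfies $\ip{a-c}{u^*}\ge-5\delta/\gamma\ge-\tau/10$. So an update in Clean changes $\Psi$ by
\[
2\tau\ip{a-c}{u}-2\tau\ip{a-c}{u^*}+\tau^2\|a-c\|^2\le-2\tau^2+\frac{\tau^2}5+\tau^2\le-\frac{\tau^2}2 .
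\]
When Clean returns, $\min_i\ip{a_i}{u}\ge-\tau-\tau/5$. With \eqref{condB} this proves (a). For (b), condition \eqref{condB} gives
\[
\ip{a}{u+d}\le-\beta\|P(u+d)\|\le\min\{0,\ 2\tau-\beta\|Pd\|\}.
\]
Now use $\ip{a}{d}\ge-1$ for the first inequality in \eqref{tilt}, and $\ip{a}{u}\ge-2\tau$ for the second.

Consider next an update $r':=r+\theta(a-c)$ in Audit. Here $\theta=-\ip{a-c}{r}\ge\beta\|r\|/8$, so
\[
\|r'\|^2\le\|r\|^2-\theta^2\le(1-\beta^2/64)\|r\|^2,\qquad
\|r\|-\|r'\|\ge\frac{\theta^2}{2\|r\|}\ge\frac{\beta\theta}{16}.
\]
Since $\|r\|\le T$ initially, there are at most $1+128\beta^{-2}\ln(2T/\gamma)=O(T)$ calls, and the steps $\theta$ add up to at most $16T/\beta$. Thus throughout Audit we have $r=Ax-\|x\|_1c$ for some $x\ge0$ with $\|x\|_1\le17T/\beta$. In particular
\begin{equation}\label{error}
\|r-Ax\|\le17T\delta/\beta\le\gamma^2/40 .
\end{equation}
Each input column has weight at least one in $x$. By the hypothesis and \eqref{tilt}, $\ip{a_i}{u}\le3$ whenever $x_i>0$.

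If Audit passes, then \eqref{condN} and \eqref{error} give
$\gamma\|x_N\|_1\le\ip{z^*}{Ax}\le\gamma/2+\gamma^2/40<\gamma$.
So no input column belongs to $A_N$, which completes (c).

Suppose Audit fails. Put $\hat x:=x/\|r\|$. As $\|r\|>\gamma/2$, we have $\|d-A\hat x\|\le\gamma/20$. The failure test and \eqref{tilt} give $\beta\|Pd\|\le4\tau+\beta/8+\delta\le\beta/2$. Consequently
\[
\|\hat x_N\|_1\ge\|(I-P)A\hat x\|\ge\frac{\sqrt3}2-\frac1{20}\ge\frac45 .
\]
The number $\ip{(I-P)u-u^*}{a_i}$ is zero for $i\in B$. For $i\in N$ with $x_i>0$ it is at most $3+1/8-5=-15/8$. Hence
\begin{align*}
\ip{u-u^*}{d}&\le\ip{Pu}{A\hat x}+\ip{(I-P)u-u^*}{A\hat x}+\frac5\gamma\cdot\frac\gamma{20}\\
&\le\frac18\cdot\frac{21}{20}-\frac{15}8\cdot\frac45+\frac14\le-1 .
\end{align*}
The update $u:=u+d$ therefore changes $\Psi$ by $2\ip{u-u^*}{d}+1\le-1$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm.vn}:}
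We have $\ip{a^0}{u}\le0$ by \eqref{condB}, and $\ip{a^k}{u}\le1$ for $k\ge1$ by \eqref{tilt}. So the hypothesis of Lemma~\ref{lem.audit} holds for one batch after another.
\begin{description}
\item[(a)] By Lemma~\ref{lem.audit}(c), accepted iterates are convex combinations of columns of $A_B$. If $y_k$ is accepted and $k\ge1$, then $d:=y_{k-1}/\|y_{k-1}\|$ lies in $L$. Thus \eqref{tilt} gives $\ip{a^k}{d}\le-3\beta/4$. For $\theta:=3\beta\|y_{k-1}\|/4$ we get
\[
\|y_k\|^2\le\left\|\frac{y_{k-1}+\theta a^k}{1+\theta}\right\|^2\le\|y_{k-1}\|^2-\theta^2\le\left(1-\frac{\beta^2}2\right)\|y_{k-1}\|^2 .
\]
\item[(b)] If the algorithm halts, it has an exact solution. Otherwise, by (a), $O(1+\beta^{-2}\ln(1/\epsilon)/T)$ accepted batches suffice. At most $25/\gamma^2$ batches are discarded. Each batch and its audit take $O(T)$ calls. Clean takes one call per batch, and $O((\beta\gamma)^{-2})$ further calls in total. \qed
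\end{description}

\begin{remark}
If $\beta$ and $\gamma$ are unknown, one can run the algorithm with both replaced by $2^{-i}$ for $i=1,2,\dots$, each time for the number of calls in (b), until $\|y\|\le\epsilon$. With $\rho:=\min\{\beta,\gamma\}$ the total is $O(\rho^{-4}\ln(2/\rho)+\rho^{-2}\ln(1/\epsilon))$.
\end{remark}

\section{Frank-Wolfe Algorithm with Tilted Steps}\label{sec.fw}

In this section $\conv(A)$ has diameter at most one and need not contain the origin. Let $f:\R^m\to\R$ be $\mu$-strongly convex with $H$-Lipschitz gradient, and put $\kappa:=H/\mu$. Let $y^*$ solve
\[
f^*:=\min_{y\in\conv(A)}f(y).
\]
We assume $[a_1-y^*\ \cdots\ a_n-y^*]\in\cA(\beta,\gamma)$. Every instance has this property for some $\beta,\gamma>0$. The numbers $\beta,\gamma,\mu,H$ are known, whereas $y^*$ is not. Put
\[
\tau:=\frac{\beta}{16\sqrt\kappa},\qquad E_k:=\frac H2\left(1-\frac{\beta^2}{8\kappa}\right)^k,\qquad\sigma_k:=\sqrt{2HE_k},
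\]
and define $T$ and $\delta$ as before.

\bigskip
\noindent{\bf Frank-Wolfe Algorithm with Tilted Steps}
\begin{enumerate}
\item find $c\in\conv(A)$ with $\|c-y^*\|\le\delta$ by Lemma~\ref{lem.warm} below; put $u:=0$; $p:=0$.
\item repeat\\
\hspace*{2em}Clean;\\
\hspace*{2em}for $k=pT,\dots,(p+1)T-1$\\
\hspace*{4em}if $k=0$ then $a^0:=\cO(u)$;\ $y_0:=a^0$;\\
\hspace*{4em}else $a^k:=\cO(\nabla f(y_{k-1})+\sigma_{k-1}u)$;\ \ $y_k:=$ the minimizer of $f$ on $[y_{k-1},a^k]$;\\
\hspace*{2em}end for\\
\hspace*{2em}run Audit on those $a^k$ of this batch that satisfy $\ip{a^k-c}{u}\le2$;\\
\hspace*{2em}if it passes then accept this batch and put $p:=p+1$;\\
end repeat
\end{enumerate}

\begin{theorem}\label{thm.fw}
Every accepted iterate lies on the smallest face of $\conv(A)$ containing $y^*$, and satisfies $f(y_k)-f^*\le E_k$. For $\epsilon\in(0,H)$, an iterate with $f(y_k)-f^*\le\epsilon$ is accepted within
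\[
O\left(\frac{\kappa}{\beta^2\gamma^2}\ln\frac{2\kappa}{\beta\gamma}+\frac{\kappa}{\beta^2}\ln\frac H\epsilon\right)
\]
oracle calls.
\end{theorem}

The algorithm commutes with translations, so in both proofs below we assume $y^*=0$. The first step of the algorithm uses away steps, and its analysis adapts the argument of \cite{PRS}.

\begin{lemma}\label{lem.warm}
A point $c\in\conv(A)$ with $\|c-y^*\|\le\delta$ can be found with $O(\kappa(\beta\gamma)^{-2}\ln(\kappa/\delta^2))$ calls.
\end{lemma}

\begin{proof}
For any column $a'$, smoothness and convexity show that $a:=\cO(\nabla f(a'))$ satisfies $f(a)-f^*\le H/2$. Start the Frank-Wolfe algorithm with away steps and exact line search \cite[Section 3]{PRS} at $a$.

Let $y=Ax\ne0$ be an iterate. Put $g:=\nabla f(y)$, $\eta:=f(y)-f^*$ and $t:=\max\{\ip{g}{a_i}:x_i>0\}$. Then $t\ge\ip gy\ge0$. By \eqref{condB}, $G:=t-\min_j\ip{g}{a_j}\ge t+\beta\|Pg\|$. By \eqref{condN}, $\|x_N\|_1\le\|y\|/\gamma$. Hence
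\[
\ip gy=\ip{Pg}{y}+\sum_{i\in N}x_i\ip{g-Pg}{a_i}\le\frac{\|y\|}{\gamma}\bigl(t+2\|Pg\|\bigr)\le\frac{2G\|y\|}{\beta\gamma}.
\]
Strong convexity gives $\ip gy\ge\eta+\mu\|y\|^2/2\ge\|y\|\sqrt{2\mu\eta}$. So $G/2\ge G_0:=\beta\gamma\sqrt{2\mu\eta}/4$, and $G_0\le H$.

The search direction has norm at most one and slope at most $-G/2$. A regular step, or an away step of less than maximal length, therefore lowers $f$ by at least $G_0^2/(2H)=\beta^2\gamma^2\eta/(16\kappa)$. Every other step removes an index from the support of $x$, so at most half of the steps are of that kind~\cite{LJ}. Thus $\eta\le\mu\delta^2/2$ after the stated number of calls, and then $\|y\|\le\delta$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm.fw}:}
The point $c$ satisfies \eqref{center}. Since $|\ip cu|\le\tau/5$, every audited column has $\ip au\le3$, so Lemma~\ref{lem.audit} applies. For the same reason, every answer with $\ip{a^k}{u}\le1$ is audited. Put $g^*:=\nabla f(0)$. Optimality gives $\ip{g^*}{a_i}\ge0$ for all $i$, so $Pg^*=0$ by \eqref{condB}.

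Suppose that $y:=y_k\in\conv(A_B)$ and $\eta:=f(y)-f^*\le E_k$. We claim that
\begin{equation}\label{fwstep}
\ip{a^{k+1}}{u}\le1\qquad\text{and}\qquad f(y_{k+1})-f^*\le E_{k+1}.
\end{equation}
Write $g:=\nabla f(y)$, $a:=a^{k+1}$ and $\sigma:=\sigma_k$. Convexity and smoothness give
$\|g-g^*\|^2\le2H(\eta-\ip{g^*}{y})\le\sigma^2$.
By \eqref{condB} and Lemma~\ref{lem.audit}(a),
\begin{equation}\label{fwtilt}
\ip{a}{g+\sigma u}\le-\beta\|P(g+\sigma u)\|\le\min\{0,\ 2\tau\sigma-\beta\|Pg\|\}.
\end{equation}
Thus $\sigma\ip au\le-\ip ag\le\ip{a}{g^*-g}\le\sigma$, which is the first part of \eqref{fwstep}.

The second part is immediate if $\eta\le E_k/2$, so assume $\eta>E_k/2$. Because $y\in L$, strong convexity gives $\eta\le\ip{Pg}{y}-\mu\|y\|^2/2\le\|Pg\|^2/(2\mu)$. Combining this with $\ip gy\ge0$, $\ip au\ge-2\tau$ and \eqref{fwtilt}, we obtain
\[
\ip{g}{y-a}\ge\beta\|Pg\|-4\tau\sigma\ge\left(1-\frac{\sqrt2}{4}\right)\beta\sqrt{\mu E_k}\ge\frac\beta2\sqrt{\mu E_k}.
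\]
A step of size $\beta\sqrt{\mu E_k}/(2H)\le1$ towards $a$ lowers $f$ by at least $\beta^2E_k/(8\kappa)$. This proves \eqref{fwstep}.

At the start we have $\ip{a^0}{u}\le0$. If $a^0$ is a column of $A_B$, then $f(a^0)-f^*\le H/2=E_0$ because $Pg^*=0$. Now consider a batch, and assume the conclusions hold for all batches accepted before it. If it contains an answer from $A_N$, induction with \eqref{fwstep} shows that the first such answer has $\ip{a^k}{u}\le1$. That answer is audited, so the batch is rejected by Lemma~\ref{lem.audit}(c). Hence accepted iterates lie in $\conv(A_B)$ and satisfy $f(y_k)-f^*\le E_k$.

Finally, accepted batches take $O(T+\kappa\beta^{-2}\ln(H/\epsilon))$ calls, and discarded ones take $O(T/\gamma^2)$. The updates in Clean take $O(\kappa(\beta\gamma)^{-2})$. Adding the cost in Lemma~\ref{lem.warm}, where $\ln(\kappa/\delta^2)=O(\ln(2\kappa/(\beta\gamma)))$, gives the bound. \qed

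\section{Lower bounds for arbitrary algorithms}\label{sec.lower}

We return to problem \eqref{problem}. The following result contains \eqref{new}.

\begin{theorem}\label{thm.main}
Assume $\beta,\gamma,\epsilon\in(0,1/4]$, and put
\[
M:=\min\left\{\frac1{\epsilon^2},\frac1{\beta^2\gamma^2}\right\},\qquad
R:=\frac1{\beta^2}\ln\left(1+\frac{\beta^2}{\epsilon^2}\right).
\]
Then, with absolute implied constants,
\[
\cC(\beta,\gamma,\epsilon)=\Omega\left(\frac{M}{\ln^4(1/\gamma)}+R\right),\qquad
\cC(\beta,\gamma,\epsilon)=O\left(M\ln\frac1{\beta\gamma}+R\right).
\]
\end{theorem}

The two terms come from different instances. To save signs, in this section we negate the queries, so that the oracle returns a \emph{maximizer} of $\ip{a_i}{z}$. We begin with the simpler term $R$.

\begin{proposition}\label{prop.rate}
If $\beta\le1/4$ then $\cC(\beta,\gamma,\epsilon)\ge R/32$.
\end{proposition}

\begin{proof}
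Consider an algorithm that makes at most $K$ calls, and let $m:=2K$. We may assume its queries $z_k$ are unit vectors. If an earlier answer has inner product at least $2\beta$ with $z_k$, return the best earlier answer. Otherwise return the new point $2\beta z_k+f_k/2$. Here $f_k$ is a unit vector orthogonal to $z_1,\dots,z_k,f_1,\dots,f_{k-1}$, which we choose at every call.

Let $A$ consist of the answers, together with finitely many points of norm $2\beta$ whose convex hull contains the ball of radius $\beta$. Then $A\in\cA(\beta,\gamma)$ with $N=\emptyset$. The answers are valid, because every column created after call $k$ has inner product at most $2\beta$ with $z_k$.

Put $\zeta_0:=0$ and $\zeta_k:=\zeta_{k-1}+(2+4\beta\|\zeta_{k-1}\|)f_k$. Then
\[
\ip{2\beta z_k+f_k/2}{\zeta_K}=2\beta\ip{z_k}{\zeta_{k-1}}+1+2\beta\|\zeta_{k-1}\|\ge1 .
\]
So every convex combination of answers has norm at least $1/\|\zeta_K\|$. Moreover
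$1+4\beta^2\|\zeta_k\|^2\le(1+32\beta^2)(1+4\beta^2\|\zeta_{k-1}\|^2)$.
Solving \eqref{problem} thus requires $1+4\beta^2/\epsilon^2\le\exp(32\beta^2K)$.
\end{proof}

The main step is the next proposition, which forces the product of the two condition numbers.

\begin{proposition}\label{prop.tree}
Let $q\ge D\ge1$ be integers and put
\[
K:=q\,2^{D-1},\qquad\beta_0:=\frac1{64\sqrt{qD}},\qquad\gamma_0:=\frac1{8D^{3/2}2^{D/2}} .
\]
For every deterministic algorithm there are $A\in\cA(\beta_0,\gamma_0)$ and valid oracle answers such that every convex combination of the first $K$ answers has norm greater than $\beta_0\gamma_0$.
\end{proposition}

We use the resisting oracle of Nemirovski and Yudin~\cite{NY} in the following ``zero-chain'' form; compare \cite{CDHS}.

\begin{lemma}\label{lem.chain}
Let $U_1\subseteq\dots\subseteq U_{K+1}=\R^d$ be subspaces, let $W\subset\R^d$ be compact, and let $W'\subseteq W$. Suppose that for each $k\le K$ and $z\in U_k$, the maximum of $\ip{\cdot}{z}$ over $W$ is attained in $W'\cap U_{k+1}$. Then for every deterministic algorithm there are a linear isometry $Q:\R^d\to\R^{d+K}$ and valid answers for the set $QW$ such that the first $K$ answers lie in $QW'$.
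\end{lemma}

\begin{proof}
Define $Q$ isometrically on $U_1$. After the query $z_k$, extend it to $U_{k+1}$ so that $Q(U_{k+1}\cap U_k^\perp)$ is orthogonal to $z_1,\dots,z_k$. For the final map $Q$ we then have $Q^{\rm T}z_k\in U_k$, and this vector is already determined at call $k$. Answer with the image of a maximizer in $W'\cap U_{k+1}$.
\end{proof}

The usual chain consists of $K$ points that differ in one coordinate each. The convex hull of such points and their negatives has inradius of order $K^{-1/2}$, whereas we need about $q^{-1/2}$. We therefore split the chain into groups of size $q$ and add Euclidean combinations across the groups. To keep these combinations from revealing later groups, we link the groups by a binary tree, as in the classical dyadic decomposition of partial sums. The tree introduces new coordinates, with which an algorithm could skip ahead. The columns of $A_N$ are designed to prevent that.

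\bigskip
\noindent{\bf Proof of Proposition~\ref{prop.tree}:}

\medskip
\noindent\emph{Step 1: the construction.}
Take a complete binary tree with levels $1,\dots,D$ and root $o$ on level $1$. Give each of its $2^{D-1}$ leaves $q$ \emph{slots}, and number the slots $1,\dots,K$ from left to right. For a node $v$, let $I_v$ be the interval of slots under $v$. For a slot $k$, let $\Pi_k:=\{v:k\in I_v\}$; this is a path of $D$ nodes from the root to a leaf. If $v$ is a leaf, put $J_v:=I_v$. Otherwise let $J_v$ consist of the first slot under each of the two children of $v$.

Work in a space with orthonormal basis $e$, $s_v$, $r_v$, $t_k$, where $v$ ranges over the nodes and $k$ over the slots. For $j\in I_v$ put
\[
b_{v,j}:=s_v+\sum_{v'\in\Pi_j,\ v'\text{ strictly below }v}r_{v'}\ -\ \sqrt q\,t_j .
\]
For each slot $k$ define
\begin{align*}
F_{v,k}&:=\{0\}\cup\{b_{v,j}:j\in I_v,\ j\le k\}\cup\{-b_{v,j}:j\in J_v,\ j\le k\},\\
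X_k&:=\Bigl\{\textstyle\sum_v\lambda_vf_v:\ f_v\in F_{v,k},\ \lambda_v\ge0,\ \sum_v\lambda_v^2\le1\Bigr\},\\
\Gamma_k&:=\{r_v:v\in\Pi_k\}\cup\{s_v:\text{the left child of }v\text{ is in }\Pi_k\}.
\end{align*}
Let $Y_k$ be the set of sums of subsets of $\Gamma_k$, including $0$. With $\alpha:=1/(4\sqrt q)$ put
\[
W_k:=\alpha e+\frac1{\sqrt q}X_k-Y_k,\qquad
W':=\{-e-s_o\}\cup\bigcup_{k=1}^KW_k,\qquad W:=W'\cup\{-\alpha e\}.
\]

Write $t^-:=\max\{-t,0\}$. For a vector $z$ put
\[
\xi:=\ip ez,\qquad G_{v,k}:=\max_{f\in F_{v,k}}\ip fz,\qquad
h_k:=\Bigl(\sum_vG_{v,k}^2\Bigr)^{1/2},\qquad \pi_k:=\sum_{g\in\Gamma_k}\ip gz^- .
\]
Then
\begin{equation}\label{support}
\max_{a\in W_k}\ip az=\alpha\xi+\frac{h_k}{\sqrt q}+\pi_k .
\end{equation}

We have $\|b_{v,j}\|^2\le D+q\le2q$, and vectors $b_{v,j}$ belonging to distinct nodes on one level are orthogonal. Summing over the levels shows that points of $X_k$ have norm at most $\sqrt{2qD}$. Points of $Y_k$ have norm at most $\sqrt{2D}$. So all points of $W$ have norm at most $4\sqrt D$.

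\medskip
\noindent\emph{Step 2: the margin.}
Let $L$ be the span of $e$ and all the $b_{v,j}$. Put
\[
W_B:=\Bigl(\alpha e+\frac1{\sqrt q}X_K\Bigr)\cup\{-\alpha e\}\subset L,\qquad
z^\circ:=\sum_v\bigl(r_v+\operatorname{level}(v)\,s_v\bigr)+\frac D{\sqrt q}\sum_kt_k .
\]
Since $\ip{b_{v,j}}{z^\circ}=\operatorname{level}(v)+(D-\operatorname{level}(v))-D=0$, we have $z^\circ\in L^\perp$. The sets $X_k$ increase with $k$. So a point of $W\setminus W_B$ either equals $-e-s_o$ or has a nonzero summand from some $Y_k$. Hence
\begin{equation}\label{margin}
\ip{a}{z^\circ}\le-1\quad(a\in W\setminus W_B),\qquad\|z^\circ\|\le Z:=2D\,2^{D/2}.
\end{equation}

\medskip
\noindent\emph{Step 3: the inradius.}
Fix $z$ and abbreviate $G_v:=G_{v,K}$ and $h:=h_K$. Let $v'$ be a child of $v$, and let $j$ be the first slot of $I_{v'}$. Then $j\in J_v\cap J_{v'}$ and $b_{v,j}-b_{v',j}=s_v+r_{v'}-s_{v'}$. Therefore the numbers
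\[
\Delta_{v'}:=\ip{s_v+r_{v'}-s_{v'}}{z}
\]
satisfy $|\Delta_{v'}|\le G_v+G_{v'}$, and so $\sum_{v'\ne o}\Delta_{v'}^2\le6h^2$. For a slot $j$ under the leaf $v$, put $\Lambda_j:=\ip{s_v-\sqrt q\,t_j}{z}$. Then $|\Lambda_j|\le G_v$, and so $\sum_j\Lambda_j^2/q\le h^2$.

The vector
\[
z-\xi e-\sum_{v'\ne o}\Delta_{v'}r_{v'}+\frac1{\sqrt q}\sum_j\Lambda_jt_j
\]
is orthogonal to $e$ and to all the vectors $s_v+r_{v'}-s_{v'}$ and $s_v-\sqrt q\,t_j$ just used. These vectors span $L$. It follows that $\|Pz\|^2\le\xi^2+7h^2$. Consequently
\begin{equation}\label{inradius}
\max_{a\in W_B}\ip az=\alpha\max\{\xi+4h,-\xi\}\ge\alpha\max\{|\xi|,2h\}\ge\frac\alpha2\|Pz\| .
\end{equation}

\medskip
\noindent\emph{Step 4: the chain property.}
For $k\le K$ let $U_k$ be spanned by $e$, by $t_1,\dots,t_{k-1}$, and by the $s_v,r_v$ with $\min I_v\le k$. Let $U_{K+1}$ be the whole space. The point $-e-s_o$ and the sets $W_1,\dots,W_k$ lie in $W'\cap U_{k+1}$. Fix $z\in U_k$. To verify the hypothesis of Lemma~\ref{lem.chain}, we show that no other point of $W$ has a larger inner product with $z$ than all of these.

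Let $k'>k$. Each vector $r_v$ or $s_v$ belongs to $\Gamma_j$ for $j$ in an initial subinterval of $I_v$. If it lies in $\Gamma_{k'}\setminus\Gamma_k$, then $\min I_v>k$, so it is orthogonal to $z$. Hence
\[
\pi:=\pi_k-\pi_{k'}=\sum_{g\in\Gamma_k\setminus\Gamma_{k'}}\ip gz^-\ge0 .
\]
We claim that
\begin{equation}\label{gain}
G_{v,k'}=G_{v,k}\quad(v\notin\Pi_k),\qquad G_{v,k'}\le G_{v,k}+\pi\quad(v\in\Pi_k).
\end{equation}
The elements of $F_{v,k'}\setminus F_{v,k}$ have the form $\pm b_{v,j}$ with $j\in I_v$ and $k<j\le k'$. There are four cases.
\begin{itemize}
\item Let $v\notin\Pi_k$. Then $\min I_v>k$, so $\ip{b_{v,j}}{z}=0$.
\item Let $v\in\Pi_k$ and let the sign be positive. The vector $z$ is orthogonal to $t_k$, to $t_j$, and to $r_{v'}$ for $v'\in\Pi_j\setminus\Pi_k$. Thus
\[
\ip{b_{v,j}}{z}=\ip{b_{v,k}}{z}-\sum_{v'\in\Pi_k\setminus\Pi_j}\ip{r_{v'}}{z}.
\]
For each $v'$ in this sum, the interval $I_{v'}$ ends before $j$, so $r_{v'}\in\Gamma_k\setminus\Gamma_{k'}$. The right side is therefore at most $G_{v,k}+\pi$.
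\item Let $v\in\Pi_k$ be a leaf and let the sign be negative. Then $\ip{-b_{v,j}}{z}=\ip{-b_{v,k}}{z}\le G_{v,k}$.
\item Let $v\in\Pi_k$ be an inner node and let the sign be negative. Since $j\in J_v$ and $j>k$, the slot $j$ is the first one under the right child of $v$. The left child is then in $\Pi_k\setminus\Pi_{k'}$, so $s_v\in\Gamma_k\setminus\Gamma_{k'}$. Hence $\ip{-b_{v,j}}{z}=-\ip{s_v}{z}\le\pi$.
\end{itemize}
This proves \eqref{gain}. It follows that $h_{k'}\le h_k+\sqrt D\,\pi\le h_k+\sqrt q\,\pi$. By \eqref{support}, the maximum over $W_{k'}$ does not exceed the maximum over $W_k$.

It remains to treat the point $-\alpha e$. If $\xi\ge0$, then $\alpha e\in W_1$ is at least as good. If $\xi<0$ and $\ip{s_o}{z}\le|\xi|/2$, then $-e-s_o$ has value at least $|\xi|/2\ge\alpha|\xi|$. Finally, let $\xi<0$ and $\ip{s_o}{z}>|\xi|/2$. Since $h_k\ge\ip{b_{o,k}}{z}\ge\ip{s_o}{z}-\pi_k$, the value \eqref{support} is at least
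\[
-\alpha|\xi|+\frac{\ip{s_o}{z}}{\sqrt q}\ge\alpha|\xi| .
\]
So Lemma~\ref{lem.chain} applies.

\medskip
\noindent\emph{Step 5: conclusion.}
Let $y$ be a convex combination of points of $W'$, with weight $\theta$ on $-e-s_o$. If $\theta\le\alpha/4$, then $\ip ey=\alpha(1-\theta)-\theta\ge\alpha/2$. Otherwise \eqref{margin} gives $\ip{y}{z^\circ}\le-\theta<-\alpha/4$. In both cases $\|y\|\ge\alpha/(4Z)$.

Apply Lemma~\ref{lem.chain} to $W$ and $W'$ scaled by $1/(4\sqrt D)$. Let the columns of $A$ be the answers, together with the scaled and embedded points of a finite $(\alpha/4)$-net of $W_B$. The answers remain valid for this subset, and all columns have norm at most one. By \eqref{inradius} and \eqref{margin}, conditions \eqref{condB} and \eqref{condN} hold with constants
\[
\frac{\alpha/4}{4\sqrt D}=\beta_0\qquad\text{and}\qquad\frac1{4\sqrt D\,Z}=\gamma_0 .
\]
Every convex combination of answers has norm at least $\alpha\gamma_0/4>\beta_0\gamma_0$. \qed

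\bigskip
\noindent{\bf Proof of Theorem~\ref{thm.main}:}
If $\epsilon\ge\beta\gamma$, the upper bound follows from the $O(\epsilon^{-2})$ bound for the von Neumann algorithm. Otherwise it follows from Theorem~\ref{thm.vn}, because then $\beta^{-2}\ln(1/\epsilon)\le M\ln(1/\beta)+R$.

For the lower bound, in view of Proposition~\ref{prop.rate} it suffices to show that $M=O(R)$ or $\cC=\Omega(M/\ln^4(1/\gamma))$. If $\epsilon\ge\beta$, then $R\ge\epsilon^{-2}\ln2$, so $M=O(R)$. Assume $\epsilon<\beta$ and put $\gamma':=\max\{\gamma,\epsilon/\beta\}$. Then
\[
M=(\beta\gamma')^{-2},\qquad\epsilon\le\beta\gamma',\qquad R\ge\beta^{-2}\ln2 .
\]
If $\gamma'>1/12$, we again have $M=O(R)$. Otherwise let $D\ge1$ be the largest integer with $8D^{3/2}2^{D/2}\le1/\gamma'$. Then $D=O(\ln(1/\gamma))$ and $2^D=\Omega((\gamma')^{-2}D^{-3})$. Put $q:=\lfloor(64\beta)^{-2}/D\rfloor$.

If $q\ge D$, then $\beta_0\ge\beta$ and $\gamma_0\ge\gamma'$. Proposition~\ref{prop.tree} gives $\cC>q2^{D-1}=\Omega(M/D^4)$.

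If $q<D$, then $M=O(D^2(\gamma')^{-2})$. Put $K:=\lfloor(\gamma')^{-2}\rfloor$ and take orthonormal vectors $t_1,\dots,t_K$. Lemma~\ref{lem.chain} applies with $W':=\{t_1,\dots,t_K\}$, $W:=W'\cup\{0\}$ and $U_k:=\operatorname{span}\{t_1,\dots,t_{k-1}\}$. This instance has $L=\{0\}$ and $\rho_N=K^{-1/2}\ge\gamma'$. Every point of $\conv(W')$ has norm at least $\gamma'>\epsilon$. Hence $\cC>K=\Omega(M/D^2)$. \qed

\begin{remark}
For $\epsilon\le\beta$, Proposition~\ref{prop.rate} shows that the Epelman--Freund rate~\cite{EF} is optimal up to a constant factor when the origin is interior. The choice $f(y)=\|y\|^2/2$ shows that Theorem~\ref{thm.fw} is optimal for bounded $\kappa$, up to logarithmic factors in its first term. We have not determined the exact power of the logarithm in that term, the optimal dependence on $\kappa$, or the complexity of randomized algorithms.
\end{remark}

\section{Equality of the relative and restricted widths}\label{sec.width}

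In this section $A$ is a nonzero matrix with $0\in\conv(A)$. For $x\ge0$ with $Ax\ne0$, put $S(x):=\{i:x_i>0\}$ and $d(x):=Ax/\|Ax\|$. Define
\begin{align*}
w(A,x)&:=\max_{\ell\in S(x)}\ip{a_\ell}{d(x)}-\min_j\ip{a_j}{d(x)},\\
\phi(A,x)&:=\max\{\lambda>0:\lambda d(x)\in\conv(A_{S(x)})-\conv(A)\}.
\end{align*}
The relative width $w(A)$ and the restricted width $\phi(A)$ of \cite{PRS} are the infima of these quantities over $x$. In that paper the first governs the von Neumann algorithm with away steps, and the second governs its Frank-Wolfe extension. The following statement is their Conjecture 1.

\begin{theorem}
$\phi(A)=w(A)$.
\end{theorem}

\begin{proof}
Taking inner products with $d(x)$ gives $\phi(A,x)\le w(A,x)$, as observed in \cite{PRS}.

For the converse fix $x$, and write $S:=S(x)$, $d:=d(x)$ and $\lambda:=\phi(A,x)$. The ray through $d$ leaves the polytope $\conv(A_S)-\conv(A)$ at $\lambda d$. So some defining inequality of this polytope is tight at $\lambda d$ and has a normal $z$ with $\ip zd>0$. Scale $z$ so that $\ip zd=1$, and put $t:=\max_{i\in S}\ip{a_i}{z}$ and $s:=\min_j\ip{a_j}{z}$. Then $t-s=\lambda$.

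Let $p$ be the vector of least norm satisfying
\[
\ip{a_i}{p}\ge\ip{a_i}{z}\quad(i\in S),\qquad\ip{a_j}{p}\ge s\quad(j\notin S).
\]
This system is feasible, since $z$ solves it. As $d$ is a nonnegative combination of the columns in $S$, we have $\|p\|\ge\ip dp\ge\ip dz=1$. By the optimality conditions, $p=Ax'$ for some $x'\ge0$ supported on the tight constraints. Hence $\ip{a_\ell}{p}\le t$ for $\ell\in S(x')$, while $\ip{a_j}{p}\ge s$ for all $j$. Therefore
\[
w(A)\le w(A,x')\le\frac{t-s}{\|p\|}\le\lambda=\phi(A,x).\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{BS} A. Beck and S. Shtern. Linearly convergent away-step conditional gradient for non-strongly convex functions. \emph{Math. Program.} 164, 2017.
\bibitem{BW} J. Borwein and H. Wolkowicz. Facial reduction for a cone-convex programming problem. \emph{J. Austral. Math. Soc.} 30, 1981.
\bibitem{CDHS} Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.} 184, 2020.
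\bibitem{CCP} D. Cheung, F. Cucker and J. Pe\~na. On strata of degenerate polyhedral cones I: Condition and distance to strata. \emph{European J. Oper. Res.} 198, 2009.
\bibitem{Dan} G. Dantzig. An $\epsilon$-precise feasible solution to a linear program with a convexity constraint in $1/\epsilon^2$ iterations independent of problem size. Technical report, Stanford University, 1992.
\bibitem{EF} M. Epelman and R. Freund. Condition number complexity of an elementary algorithm for computing a reliable solution of a conic linear system. \emph{Math. Program.} 88, 2000.
\bibitem{G20} D. Garber. Revisiting Frank-Wolfe for polytopes: Strict complementarity and sparsity. arXiv:2006.00558, 2020.
\bibitem{G26} D. Garber. Revisiting decomposition-invariant conditional gradient methods for polytopes. arXiv:2608.01243, 2026.
\bibitem{GH} D. Garber and E. Hazan. A linearly convergent variant of the conditional gradient algorithm under strong convexity, with applications to online and stochastic optimization. \emph{SIAM J. Optim.} 26, 2016.
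\bibitem{GL} B. Grimmer and N. Liu. Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608, 2026.
\bibitem{GLS} M. Gr\"otschel, L. Lov\'asz and A. Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.
\bibitem{GM} J. Gu\'elat and P. Marcotte. Some comments on Wolfe's `away step'. \emph{Math. Program.} 35, 1986.
\bibitem{Jag} M. Jaggi. Revisiting Frank-Wolfe: Projection-free sparse convex optimization. In \emph{ICML}, 2013.
\bibitem{LJ} S. Lacoste-Julien and M. Jaggi. On the global linear convergence of Frank-Wolfe optimization variants. In \emph{NIPS}, 2015.
\bibitem{Lan} G. Lan. The complexity of large-scale convex programming under a linear optimization oracle. arXiv:1309.5550, 2013.
\bibitem{NY} A. Nemirovski and D. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{Nov} A. Novikoff. On convergence proofs on perceptrons. In \emph{Symposium on the Mathematical Theory of Automata}, 1962.
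\bibitem{PR} J. Pe\~na and D. Rodr\'iguez. Polytope conditioning and linear convergence of the Frank-Wolfe algorithm. \emph{Math. Oper. Res.} 44, 2019.
\bibitem{PRS} J. Pe\~na, D. Rodr\'iguez and N. Soheili. On the von Neumann and Frank-Wolfe algorithms with away steps. \emph{SIAM J. Optim.} 26, 2016. arXiv:1507.04073.
\bibitem{WPP} E. Wirth, J. Pe\~na and S. Pokutta. Fast convergence of Frank-Wolfe algorithms on polytopes. arXiv:2406.18789, 2024.
\end{thebibliography}

\end{document}
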